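# Nothing but Order — A Simpler Proof that Worst-Case Regret is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sites that cannot share their data can still agree on a causal network by minimizing their worst-case regret. Mian et al. (2023) showed that this criterion is consistent. Their proof first identifies the best network at each site, then substitutes the true network for it, and finally minimizes the resulting objective. We show that the first two steps can be dropped, and that the third is a one-line inequality. Our proof uses only the definition of a consistent score and the monotonicity of the maximum. It gives the full theorem, avoids an implicit use of score equivalence, and remains valid when the locally learned networks are wrong.

## 1 INTRODUCTION

A basic requirement on a causal discovery method is that enough data should lead it to the true network, up to Markov equivalence. For a single dataset, a consistent score ensures this (Chickering, 2002). When the data is spread over sites that keep it private, we need the same guarantee for a score assembled from what the sites report.

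In PERI (Mian et al., 2023), each site reports a *regret*, the amount by which a proposed network scores worse than the site's own best network. A server then minimizes the largest regret. The main theorem of that paper, their Theorem 1, states that this criterion is consistent whenever the local score is. Since regrets are defined through the local optima, it seems natural to begin by locating these optima, and the published proof does so.

In this work we observe that they play no role. When a site compares two networks, it subtracts the same number from both scores, which leaves their order unchanged. If all sites order the two networks the same way, so does the maximum. Consistency is a statement about order alone, and is therefore inherited.

Sec. 2 reviews earlier work and Sec. 3 fixes the definitions. In Sec. 4 we state the theorem, compare the two proofs, and extend the argument to the case where only one dataset grows. We conclude in Sec. 5. The formal proofs are in Appendix A.

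## 2 RELATED WORK

Regret-based causal discovery was proposed by Mian et al. (2022) and given its consistency guarantee by Mian et al. (2023). The latter is the closest work to ours, and its proof is the simplest earlier one that we know of. Baldo and Assaad (2025) extend the method to unknown interventions. They cite the guarantee of Mian et al. for the observational case, and state their own convergence theorems for clients that know their local equivalence classes. Guo et al. (2026) survey the field.

The principle we use is classical in decision theory. Minimax regret (Savage, 1951) prefers an action that is strictly better in every state, which is the strong domination axiom of Milnor (1954). That the reference values may be arbitrary is familiar from multiobjective optimization (Wierzbicki, 1980). We claim neither idea. Our contribution is to note that this principle is all that the consistency theorem requires.

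## 3 PRELIMINARIES

### 3.1 Notation and Assumptions

We work in the setting of Mian et al. (2023), with a fixed number $m$ of variables and a fixed number $d$ of sites. Site $i$ holds a dataset $X^{(i)}$ of $n^{(i)}$ i.i.d. samples from a distribution $P_i$. The $P_i$ may differ, but all are Markov and faithful to one directed acyclic graph (DAG) $G^*$. That is, their conditional independences are exactly the d-separations of $G^*$. We write $G \sim H$ for Markov equivalence.

A score $L$ assigns a real number to a dataset and a DAG, lower being better. We abbreviate $L_i(G) := L(X^{(i)};G)$.

### 3.2 Consistent Scores

**Definition 1** (Chickering, 2002; Mian et al., 2023)**.** *Given a distribution $P$, write $G \prec H$ if*

1. *$G$ contains $P$ and $H$ does not, or*
2. *both contain $P$ and $G$ has fewer parameters.*

*A score is consistent if, whenever $G \prec H$, the probability that it gives $G$ a strictly lower value than $H$ tends to one as the sample from $P$ grows.*

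For Mian et al., a DAG *contains* $P$ when its independence constraints are exactly those of $P$. The DAGs that contain $P_i$ are thus the ones equivalent to $G^*$. Hence $\prec$ is the same relation at every site, and the first clause gives

$$G^* \prec H \qquad \text{for every } H \not\sim G^*. \tag{1}$$

Chickering uses *contains* in the wider sense that the DAG can represent $P$. For Gaussian and multinomial networks, Lemma 4 in the appendix confirms both observations under this reading too. With the definition of Mian et al., the main theorem does not need that lemma.

### 3.3 Regret

Given real numbers $b_1,\dots,b_d$, which we call *baselines*, define

$$R_i(G) := L_i(G) - b_i, \qquad L_F(G) := \max_i R_i(G),$$

and let $\widehat G$ be any minimizer of $L_F$ over all DAGs. The worst-case regret of Mian et al. is the case

$$b_i = \min_G L_i(G). \tag{2}$$

## 4 WORST-CASE REGRET PRESERVES ORDER

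Suppose that every site gives $G$ a lower score than $H$, and let $j$ be a site at which $G$ has the largest regret. Then

$$L_F(G) \;=\; L_j(G) - b_j \;<\; L_j(H) - b_j \;\le\; L_F(H). \tag{3}$$

### 4.1 Consistency

Applying (3) to the finitely many pairs $G \prec H$ proves the main theorem.

**Theorem 1.** *Let $L$ be consistent, and let the baselines be arbitrary, possibly depending on the data of all sites. As $n^{(1)},\dots,n^{(d)} \to \infty$, the score $L_F$ is consistent and*

$$P\big(\widehat G \sim G^*\big) \to 1 .$$

With the baselines (2), this is Theorem 1 of Mian et al. (2023). The sample sizes may grow at unrelated rates, and $L$ need not be decomposable or likelihood-based.

### 4.2 Comparison with the Earlier Proof

The published proof is only two sentences long, so the saving lies in what has to be established. That proof has three steps:

1. Each local optimum equals $G^*$ with probability tending to one.
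2. Each baseline can therefore be replaced by $L_i(G^*)$.
3. The resulting objective is minimized in the class of $G^*$.

Step 3 is stated there without argument. Written out, it is (3) with $G = G^*$ and $b_i = L_i(G^*)$. Since (3) holds for any baselines, we can apply it directly and delete Steps 1 and 2.

The deleted steps are also the ones that need an extra hypothesis. Consistency locates a local optimum only up to Markov equivalence. The substitution therefore implicitly uses *score equivalence*, meaning that equivalent DAGs receive equal scores. Definition 1 does not imply this.

**Example.** Take two dependent Gaussian variables, with $G^* = (A \to B)$ and $G' = (B \to A)$. BIC scores these equally. Modify it by adding $2$ to the score of $G^*$ when the sample size is even, and $-1$ when it is odd. The score stays consistent, because Definition 1 only compares these two graphs with the empty graph, and those BIC gaps diverge.

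Now take two large sites, one of each parity. With probability tending to one, $L_F(G^*) = 2$ and $L_F(G') = 1$ under (2). After the substitution in Step 2, these values become $0$ and $1$. The substitution thus changes both the objective and its minimizer, whereas (3) applies as it stands.

### 4.3 When Only One Dataset Grows

Mian et al. supplement their main theorem with results that require only $N := \max_i n^{(i)} \to \infty$. Here order alone is not enough, since a large site has to outweigh the small ones. What matters is the *margin*

$$\Delta_i(H) := L_i(H) - L_i(G^*).$$

**Theorem 2.** *Use the baselines (2). Let $H$ be a DAG such that, for each $i$, $\Delta_i(H) \to \infty$ in probability as $n^{(i)} \to \infty$. Then $P(\widehat G = H) \to 0$ as $N \to \infty$.*

The proofs of Theorem 2 and Corollary 3 in Mian et al. take such growth of the margins as given. We verify it for the two standard families: *Gaussian*, with positive definite covariance and $n^{(i)} > m$, and *multinomial*, with positive probabilities and at least two states per variable.

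**Corollary 3.** *In either family, let $L(X;G) = p_n(G) - \ell(X;G)$, where $\ell$ is the maximized log-likelihood and the penalty depends only on $G$ and the sample size $n$. Suppose $L$ is consistent for every distribution in the family that is Markov and faithful to $G^*$. Then, with the baselines (2),*

$$P\big(\widehat G \sim G^*\big) \to 1 \qquad \text{as } N \to \infty .$$

This includes BIC (Haughton, 1988). In these families it also improves the guarantee for other consistent penalties, from finding all true edges to finding the exact equivalence class. For other families, the margin condition remains a hypothesis of Theorem 2.

## 5 DISCUSSION AND CONCLUSION

We showed that worst-case regret is consistent because subtracting baselines and taking a maximum preserve every strict comparison on which the sites agree.

This also brings the guarantee closer to practice. PERI obtains its baselines by greedy search, which may miss the local optima, and its implementation runs a second round with baselines computed from the output of the first. Theorem 1 covers both choices. Moreover, (3) holds at every sample size. If $\varepsilon_i$ is the probability that site $i$ scores some $H \not\sim G^*$ at least as well as $G^*$, a union bound gives $P(\widehat G \not\sim G^*) \le \sum_i \varepsilon_i$.

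Like the original theorem, ours concerns the global minimizer of $L_F$. Applied to DAGs that differ in one edge, (3) shows that $L_F$ also inherits *local* consistency, the property that Chickering and Meek (2002) use to analyze greedy search. The privacy guarantees of PERI are a separate question, which we have not addressed.

# Appendix

## A PROOFS AND FORMAL RESULTS

### A.1 The Main Theorem

**Theorem 1.** *Let $L$ be consistent and the baselines arbitrary. As all $n^{(i)} \to \infty$, the score $L_F$ is consistent and $P(\widehat G \sim G^*) \to 1$.*

*Proof.* There are finitely many sites and DAGs. So, with probability tending to one, $L_i(G) < L_i(H)$ for all $i$ and all pairs $G \prec H$. On this event, for any such pair and a site $j$ maximizing $R_j(G)$,

$$L_F(G) = L_j(G) - b_j < L_j(H) - b_j \le L_F(H).$$

Thus $L_F$ is consistent. Taking $G = G^*$, by (1) no $H \not\sim G^*$ minimizes $L_F$ on this event. □

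### A.2 One Growing Dataset

**Theorem 2.** *Use the baselines (2). If, for each $i$, $\Delta_i(H) \to \infty$ in probability as $n^{(i)} \to \infty$, then $P(\widehat G = H) \to 0$ as $N \to \infty$.*

*Proof.* Fix $\varepsilon > 0$. Choose $n_0$ such that $P(\Delta_i(H) \le 0) \le \varepsilon$ for all $i$ whenever $n^{(i)} \ge n_0$. The law of the real random variable $R_i(G^*)$ depends only on $i$ and $n^{(i)}$, and only finitely many such pairs have $n^{(i)} < n_0$. Choose $C$ such that $P(R_i(G^*) > C) \le \varepsilon$ for all of them. Let $j$ be a site with $n^{(j)} = N$. For large $N$ we have $P(\Delta_j(H) \le C) \le \varepsilon$.

By (2), $\Delta_j(H) \le R_j(H)$. Hence, with probability at least $1-(d+1)\varepsilon$,

$$\begin{aligned} R_i(G^*) &< R_i(H) \le L_F(H) && \text{for all } i \text{ with } n^{(i)} \ge n_0,\\ R_i(G^*) &\le C < R_j(H) \le L_F(H) && \text{for all } i \text{ with } n^{(i)} < n_0. \end{aligned}$$

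In that case $L_F(G^*) < L_F(H)$, so $\widehat G \ne H$. □

**Corollary 3.** *In the Gaussian or multinomial family, let $L = p_n - \ell$ be consistent for every distribution that is Markov and faithful to $G^*$. With the baselines (2), $P(\widehat G \sim G^*) \to 1$ as $N \to \infty$.*

We use two classical facts.

- **(W)** If the true distribution lies in two nested smooth submodels of a regular exponential family, whose dimensions differ by $k \ge 1$, then twice the log-likelihood ratio converges in law to $\chi^2_k$ (Wilks, 1938). DAG models in both families are such submodels.
- **(F)** In both families, the parameters of a DAG that give an unfaithful distribution form a Lebesgue null set (Spirtes et al., 2000; Meek, 1995).

*Proof.* Fix $H \not\sim G^*$ and a site with distribution $Q$ and sample size $n$. By Theorem 2, it suffices to show that its margin tends to infinity in probability. Write the margin as $\Delta = a_n - Z_n$, where

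$$a_n = p_n(H) - p_n(G^*), \qquad Z_n = \ell(X;H) - \ell(X;G^*).$$

By consistency and (1), $P(Z_n < a_n) \to 1$.

Let $h$ denote entropy, or differential entropy in the Gaussian case. Then $-\ell(X;G)/n$ equals $\sum_v h(X_v \mid pa_v^G)$, evaluated at the unrestricted maximum likelihood estimate. By the law of large numbers, $Z_n/n \to -\delta(Q)$ in probability, where

$$\delta(Q) = \sum_v h_Q(X_v \mid pa_v^H) - h_Q(X_1,\dots,X_m).$$

This is the Kullback–Leibler divergence of $Q$ from $\prod_v Q(x_v \mid pa_v^H)$. It is continuous in $Q$, nonnegative, and zero exactly when $Q$ factorizes along $H$.

*Case $\delta(Q) = 0$.* By faithfulness, every d-separation of $H$ holds in $G^*$. The model of $G^*$ is therefore nested in that of $H$, and by Lemma 4 below their dimensions differ by some $k \ge 1$. By (W), $2Z_n$ converges in law to $\chi^2_k$. This limit has unbounded support, so $P(Z_n < a_n) \to 1$ forces $a_n \to \infty$. As $Z_n$ is bounded in probability, $\Delta \to \infty$.

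*Case $\delta(Q) > 0$.* The model of $G^*$ includes a product distribution, at which $\delta$ vanishes. By (F) and continuity, it includes a faithful $Q'$ with $\delta(Q') < \delta(Q)$. Consistency at $Q'$ gives $\liminf a_n/n \ge -\delta(Q')$. Under $Q$ we then have $\Delta/n \ge \delta(Q) - \delta(Q') - o_P(1)$, so again $\Delta \to \infty$. □

### A.3 The Wider Meaning of Containment

The following fact is known, and follows from the transformational characterization of Chickering (2002). For completeness we give a direct proof, using the sets that define the characteristic imset of Hemmecke et al. (2010).

**Lemma 4.** *Suppose that every d-separation of $H$ holds in $G^*$, and that $H \not\sim G^*$. Then $H$ has more parameters than $G^*$ in both the Gaussian and the multinomial family.*

In these families, $H$ can represent $P_i$ exactly when its d-separations all hold in $G^*$, a condition that does not depend on $i$. So under the wider reading, too, $\prec$ is common to all sites, and the lemma gives (1).

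*Proof.* Let $\mathcal C(G)$ consist of the vertex sets $S$ that have an element $v$ with $S \setminus \{v\} \subseteq pa_v^G$. By acyclicity this $v$ is unique. We claim that a nonempty $S$ lies outside $\mathcal C(G)$ exactly when some distinct $a,b \in S$ are d-separated by a set $W \supseteq S \setminus \{a,b\}$.

If $S \in \mathcal C(G)$, any such $a,b$ are adjacent or have the common child $v \in W$, so they are d-connected. If $S \notin \mathcal C(G)$, let $b$ be its last element in a topological order, and let $a \in S \setminus \{b\}$ be a non-parent of $b$. Take for $W$ all predecessors of $b$ except $a$. A path from $b$ to $a$ that starts with a parent of $b$ is blocked at that parent. One that starts with a child of $b$ is blocked at its first collider, which is a descendant of $b$. This proves the claim, and it follows that $\mathcal C(G^*) \subseteq \mathcal C(H)$.

The two-element sets in $\mathcal C(G)$ are the adjacencies of $G$, so every adjacency of $G^*$ occurs in $H$. Suppose the adjacencies were the same. For a path $a - v - b$ with $a,b$ nonadjacent, choose $W$ that d-separates $a,b$ in $H$, and hence in $G^*$. In both graphs, $v$ is a collider on this path exactly when $v \notin W$. The graphs then have the same adjacencies and v-structures, so they are Markov equivalent (Verma and Pearl, 1990), a contradiction. Thus $H$ has more edges, and $\mathcal C(G^*) \subsetneq \mathcal C(H)$.

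A Gaussian network has $2m$ parameters plus one per edge, which settles that case. A multinomial network with $r_v \ge 2$ states at vertex $v$ has

$$\sum_v (r_v - 1) \prod_{u \in pa_v^G} r_u \;=\; \sum_{S \in \mathcal C(G)} \prod_{u \in S} (r_u - 1)$$

parameters, as we see by expanding $r_u = 1 + (r_u - 1)$. Every term on the right is positive, so the count is strictly larger for $H$. □
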